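# A Short Proof of the Convergence Rate of Smoothed Cross-validation Bandwidth Matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Duong & Hazelton (2005b) showed that the smoothed cross-validation (SCV) selector of a full bandwidth matrix has relative rate of convergence $n^{-2/(d+6)}$. We give a short, self-contained proof that uses convexity, the Cauchy–Schwarz inequality and the variance of the sample characteristic function. As in their work, the kernels are normal. The density needs only three square integrable derivatives, and the pilot may be any matrix, possibly data-dependent, whose eigenvalues are of exact order $n^{-2/(d+6)}$. The result applies to the global minimizer of SCV, whose consistency is not assumed. For densities with bounded continuous eighth derivatives and non-random scalar pilots, we also find the leading term of the error and the asymptotically optimal pilot. This corrects the constant in the published pilot formula.

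*Key words:* bandwidth matrix, characteristic function, convexity, pilot bandwidth, relative rate of convergence, smoothed cross-validation

## 1. Introduction

Let $\boldsymbol X_1,\ldots,\boldsymbol X_n$ be independent observations from a density $f$ on $\mathbb R^d$, and let $\phi_{\mathbf H}$ be the $N(\mathbf 0,\mathbf H)$ density. The kernel estimator

$$\hat f(\boldsymbol x;\mathbf H)=n^{-1}\sum_{i=1}^n\phi_{\mathbf H}(\boldsymbol x-\boldsymbol X_i)$$

requires a bandwidth matrix $\mathbf H$ from the set $\mathcal H$ of symmetric positive-definite $d\times d$ matrices. Smoothed cross-validation (SCV) chooses $\mathbf H$ by minimizing an estimate of the mean integrated squared error, in which the bias is computed from a pilot density estimate.

Univariate SCV was studied by Hall *et al.* (1992) and Jones *et al.* (1991). Duong & Hazelton (2005b), henceforth DH, developed it for full bandwidth matrices. Their main result on SCV, theorem 4 of that paper, gives the relative rate $n^{-2/(d+6)}$ for $d\ge2$. Chacón & Duong (2011) removed the restriction to scalar pilots, and Chacón & Duong (2013) extended the method to density derivatives. The proofs known to us follow the scheme of Duong & Hazelton (2005a). They linearize the selector, and then expand the mean and variance of the gradient of the criterion. In DH this takes an eighth-order Taylor expansion of $f$, matrix derivatives of normal densities and the covariances of a vector-valued double sum.

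None of these calculations is needed for the rate. In the frequency domain, SCV is a small Lipschitz perturbation of a strongly convex function. The Cauchy–Schwarz inequality bounds the perturbation by the $L_2$ error of the pilot estimate of the *gradient* of $f$, and that error has order $n^{-2/(d+6)}$.

Two ingredients are borrowed. Writing bandwidth criteria in terms of the sample characteristic function follows Chiu (1992, 1996), and Wu & Tsai (2004) in the multivariate case. Controlling a minimizer by quadratic growth and a Lipschitz perturbation is a standard device in optimization (Bonnans & Shapiro, 2000, section 4.4). We prove what we need of both. We have not found their combination with the gradient bound in earlier work.

Sections 2 and 3 put the asymptotic error and the SCV criterion into a common form. Section 4 states the rate theorem, for densities with three square integrable derivatives, and deduces DH's theorem 4 from it. It then revisits their theorem 3, on the optimal pilot, under their smoothness condition. The proofs are in the appendix, where the rate theorem takes only lemmas 1 and 2.

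## 2. Optimal bandwidth matrices

We write $|\mathbf H|$ for the determinant and $\|\cdot\|$ for the Euclidean or Frobenius norm. Gradients with respect to symmetric matrices refer to the inner product $\langle\mathbf U,\mathbf V\rangle=\operatorname{tr}(\mathbf{UV})$. Integrals are over $\mathbb R^d$. Put

$$\varepsilon=n^{-2/(d+4)},\qquad \gamma=n^{-1/(d+6)}.$$

Let $\chi$ be the characteristic function of $f$, and let $p=(2\pi)^{-d}|\chi|^2$. We assume that

(F) $\int\|\boldsymbol t\|^6p(\boldsymbol t)\,\mathrm d\boldsymbol t<\infty$.

Equivalently, $f$ and its weak derivatives up to order three are square integrable.

The target $\mathbf H_{\rm AMISE}$ is the minimizer over $\mathcal H$ of the asymptotic mean integrated squared error

$$\operatorname{AMISE}(\mathbf H)=\tfrac14\int\operatorname{tr}^2\{\mathbf HD^2f(\boldsymbol x)\}\,\mathrm d\boldsymbol x+n^{-1}(4\pi)^{-d/2}|\mathbf H|^{-1/2},$$

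where $D^2f$ is the Hessian of $f$. Substitute $\mathbf H=\varepsilon\mathbf C$. By Plancherel's theorem, $A(\mathbf C)=\varepsilon^{-2}\operatorname{AMISE}(\varepsilon\mathbf C)$ is free of $n$ and equals $a(\mathbf C)+v(\mathbf C)$, where

$$a(\mathbf C)=\int(\tfrac12\boldsymbol t^{\rm T}\mathbf C\boldsymbol t)^2p(\boldsymbol t)\,\mathrm d\boldsymbol t,\qquad v(\mathbf C)=(4\pi)^{-d/2}|\mathbf C|^{-1/2}=(2\pi)^{-d}\int e^{-\boldsymbol t^{\rm T}\mathbf C\boldsymbol t}\,\mathrm d\boldsymbol t. \tag{1}$$

Since $p>0$ near the origin, $a$ is a positive-definite quadratic form on the symmetric matrices. Thus $a(\mathbf C)\ge\lambda\|\mathbf C\|^2$ for some $\lambda>0$. The last expression in (1) shows that $v$ is convex.

The function $A$ tends to infinity as $\|\mathbf C\|\to\infty$ or $|\mathbf C|\to0$, so it has a minimizer $\mathbf C_0\in\mathcal H$. Expanding $a$ about $\mathbf C_0$, and bounding $v$ below by its tangent plane there, gives

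$$A(\mathbf C)-A(\mathbf C_0)\ge\lambda\|\mathbf C-\mathbf C_0\|^2,\qquad\mathbf C\in\mathcal H. \tag{2}$$

In particular the minimizer is unique, and $\mathbf H_{\rm AMISE}=\varepsilon\mathbf C_0$.

## 3. Smoothed cross-validation

For a pilot matrix $\mathbf G\in\mathcal H$, the criterion with normal kernels is

$$\operatorname{SCV}(\mathbf H)=n^{-2}\sum_{i=1}^n\sum_{j=1}^n(\phi_{2\mathbf H+2\mathbf G}-2\phi_{\mathbf H+2\mathbf G}+\phi_{2\mathbf G})(\boldsymbol X_i-\boldsymbol X_j)+n^{-1}(4\pi)^{-d/2}|\mathbf H|^{-1/2}.$$

The selector $\hat{\mathbf H}_{\rm SCV}$ is any measurable choice of its minimizer over $\mathcal H$. Define

$$\chi_n(\boldsymbol t)=n^{-1}\sum_{j=1}^ne^{\mathrm i\boldsymbol t^{\rm T}\boldsymbol X_j},\qquad\hat\chi(\boldsymbol t)=e^{-\boldsymbol t^{\rm T}\mathbf G\boldsymbol t/2}\chi_n(\boldsymbol t),\qquad\hat p=(2\pi)^{-d}|\hat\chi|^2,$$

so that $\hat\chi$ is the characteristic function of the pilot estimate $\hat f(\cdot;\mathbf G)$. Fourier inversion of the three normal densities shows that $S(\mathbf C)=\varepsilon^{-2}\operatorname{SCV}(\varepsilon\mathbf C)$ equals $b(\mathbf C)+v(\mathbf C)$, where

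$$b(\mathbf C)=\varepsilon^{-2}\int\beta(\tfrac12\varepsilon\,\boldsymbol t^{\rm T}\mathbf C\boldsymbol t)\,\hat p(\boldsymbol t)\,\mathrm d\boldsymbol t,\qquad\beta(x)=(1-e^{-x})^2. \tag{3}$$

The function $\beta$ is increasing on $[0,\infty)$. It has $\beta'(0)=0$, $\beta''(0)=2$ and $|\beta'''|\le6$ there, so

$$|\beta'(x)-2x|\le3x^2,\qquad x\ge0. \tag{4}$$

## 4. Asymptotic analyses

### 4.1. Convergence rate for the SCV selector

A selector $\hat{\mathbf H}$ has relative rate $n^{-\alpha}$ if

$$\|\hat{\mathbf H}-\mathbf H_{\rm AMISE}\|=O_p(n^{-\alpha})\,\|\mathbf H_{\rm AMISE}\|.$$

DH require $\boldsymbol e=\operatorname{vech}(\hat{\mathbf H}-\mathbf H_{\rm AMISE})$ to be the product of a matrix with $O_p(n^{-\alpha})$ entries and $\boldsymbol h=\operatorname{vech}\mathbf H_{\rm AMISE}$, where vech stacks the lower triangle. The two definitions agree, as one sees by taking the matrix $\boldsymbol e\boldsymbol h^{\rm T}/\|\boldsymbol h\|^2$.

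**Theorem 1**

*Let $d\ge1$. Assume* (F), *and that*

(G) *the pilot $\mathbf G$, which may depend on the data, satisfies $\|\mathbf G\|=O_p(\gamma^2)$ and $\|\mathbf G^{-1}\|=O_p(\gamma^{-2})$.*

*Then SCV attains its minimum over $\mathcal H$ with probability tending to one, and $\hat{\mathbf H}_{\rm SCV}$ converges to $\mathbf H_{\rm AMISE}$ at relative rate $n^{-2/(d+6)}$.*

To state DH's theorem we need their pilot. For non-zero vectors $\boldsymbol u$ and $\boldsymbol w$, let

$$\Gamma(\boldsymbol u,\boldsymbol w)=\frac{2(d+4)\|\boldsymbol w\|^2}{-(d+2)\boldsymbol u^{\rm T}\boldsymbol w+\{(d+2)^2(\boldsymbol u^{\rm T}\boldsymbol w)^2+8(d+4)\|\boldsymbol u\|^2\|\boldsymbol w\|^2\}^{1/2}}.$$

This is $\|\boldsymbol w\|/\|\boldsymbol u\|$ times a continuous positive function of the angle between the vectors. DH take $\mathbf G=g_1^2\mathbf I$ with $g_1=\{\Gamma(\boldsymbol C_{\mu_1},\boldsymbol C_{\mu_2})/n\}^{1/(d+6)}$, where

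$$\boldsymbol C_{\mu_1}=\tfrac12\mathbf D_d^{\rm T}\operatorname{vec}(\boldsymbol\Theta_6\mathbf C_0),\qquad\boldsymbol C_{\mu_2}=\tfrac18(4\pi)^{-d/2}\mathbf D_d^{\rm T}\operatorname{vec}\{2\mathbf C_0+(\operatorname{tr}\mathbf C_0)\mathbf I\}.$$

Here $\mathbf D_d$ is the duplication matrix and $\boldsymbol\Theta_6=\int f\,(D^2)^3f$. Of their conditions (A1), (A2) and (S1)–(S3), we need only the following.

(S1) The eighth-order partial derivatives of $f$ are bounded and continuous.

**Corollary 1** (DH, theorem 4)

*Assume* (S1) *and let $\mathbf G=g_1^2\mathbf I$. Then $\hat{\mathbf H}_{\rm SCV}$ converges to $\mathbf H_{\rm AMISE}$ at relative rate $n^{-2/(d+6)}$. The same holds if $g_1$ is replaced by an estimate $\hat g_1$ with $\hat g_1/g_1\to1$ in probability.*

DH remark, without proof, that the pilot may be estimated. Theorem 1 covers this with no extra work.

### 4.2. Choice of the pilot bandwidth

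The rate does not depend on the constant in $g_1$. DH chose that constant with the aim of minimizing

$$Q(g)=\mathbb E\|\operatorname{vech}(\hat{\mathbf H}_{\rm SCV}-\mathbf H_{\rm AMISE})\|^2,\qquad\mathbf G=g^2\mathbf I.$$

By (1), the Hessian of $A$ at $\mathbf C_0$ is the linear map on symmetric matrices

$$\mathcal L(\mathbf U)=\int(\boldsymbol t^{\rm T}\mathbf U\boldsymbol t)\,\boldsymbol t\boldsymbol t^{\rm T}\{\tfrac12p(\boldsymbol t)+(2\pi)^{-d}e^{-\boldsymbol t^{\rm T}\mathbf C_0\boldsymbol t}\}\,\mathrm d\boldsymbol t,$$

which is positive-definite. Put $\mathbf B_j=-\mathcal L^{-1}(\mathbf M_j)$ for $j=1,2$, where

$$\mathbf M_1=-\tfrac12\int(\boldsymbol t^{\rm T}\mathbf C_0\boldsymbol t)\|\boldsymbol t\|^2\boldsymbol t\boldsymbol t^{\rm T}p(\boldsymbol t)\,\mathrm d\boldsymbol t,\qquad\mathbf M_2=\tfrac18(4\pi)^{-d/2}\{2\mathbf C_0+(\operatorname{tr}\mathbf C_0)\mathbf I\}.$$

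Since $\langle\mathbf M_1,\mathbf C_0\rangle<0<\langle\mathbf M_2,\mathbf C_0\rangle$, neither $\mathbf B_j$ is zero.

**Theorem 2**

*Assume* (S1), *and let $\mathbf G=g^2\mathbf I$ with $g=g_n>0$ non-random.*

(i) *If $g/\gamma\to c\in(0,\infty)$, then in mean square*

$$\varepsilon^{-1}\gamma^{-2}(\hat{\mathbf H}_{\rm SCV}-\mathbf H_{\rm AMISE})\to c^2\mathbf B_1+c^{-d-4}\mathbf B_2.$$

(ii) *Let $g_*=\{\Gamma(\operatorname{vech}\mathbf B_1,\operatorname{vech}\mathbf B_2)/n\}^{1/(d+6)}$. Every sequence $g_0$ with $Q(g_0)\le Q(g_*)$, and hence every sequence of minimizers of $Q$, satisfies $g_0=g_*(1+o(1))$.*

### 4.3. Comparison of pilot bandwidths

DH's theorem 3 asserts the conclusion of part (ii) with $g_1$ in place of $g_*$. The two formulae have the same shape, but $g_1$ omits the inverse Hessian and has $\frac12\boldsymbol\Theta_6\mathbf C_0$ in place of $\mathbf M_1$. The following example shows that they can disagree.

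Let $d=2$ and let $f$ be the $N(\mathbf 0,\boldsymbol\Sigma)$ density with $\boldsymbol\Sigma=\operatorname{diag}(1,s)$. Then $p(\boldsymbol t)=(2\pi)^{-2}e^{-\boldsymbol t^{\rm T}\boldsymbol\Sigma\boldsymbol t}$. The formulae for normal moments give $\mathbf C_0=\boldsymbol\Sigma$,

$$\mathcal L(\mathbf U)=\frac{3}{32\pi s^{1/2}}\{\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf U)\boldsymbol\Sigma^{-1}+2\boldsymbol\Sigma^{-1}\mathbf U\boldsymbol\Sigma^{-1}\}$$

and $\mathbf M_1=-\mathcal L(\mathbf I)$. Therefore

$$\mathbf B_1=\mathbf I,\qquad\mathbf B_2=-\frac{s^{1/2}}{24}\operatorname{diag}(9+2s-3s^2,\;-3s+2s^2+9s^3).$$

As $s\to0$, it follows that $ng_*^8$ is of exact order $s^{1/2}$. On the other hand $\|\boldsymbol C_{\mu_1}\|$ is of exact order $s^{-5/2}$ and $\|\boldsymbol C_{\mu_2}\|$ of exact order one, so $ng_1^8$ is of exact order $s^{5/2}$. Hence $g_1/g_*$, which does not depend on $n$, differs from one for small $s$. The constant in DH's theorem 3 therefore needs correction, although their theorem 4 is unaffected.

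For small $s$, $\mathbf B_2$ is not a multiple of $\mathbf B_1$, so the limit in theorem 2(i) is non-zero for every $c$. The exponent in theorem 1 and corollary 1 thus cannot be improved in general.

## 5. Conclusions

With normal kernels and a pilot satisfying (G), the SCV selector inherits the rate at which the pilot estimates the gradient of $f$. Three square integrable derivatives suffice for this. Further calculation is required only to identify the constant, which we have done for non-random scalar pilots under (S1).

The argument depends on the positivity of $\hat p$, which makes the estimated squared bias increase along rays in $\mathcal H$. The unbiased and biased cross-validation criteria omit the diagonal terms of the double sum and lose this positivity. DH's theorems 1 and 2, which concern those selectors, are separate results and are not treated here.

## References

Bonnans, J. F. & Shapiro, A. (2000). *Perturbation analysis of optimization problems*. Springer, New York.

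Chacón, J. E. & Duong, T. (2011). Unconstrained pilot selectors for smoothed cross-validation. *Aust. N. Z. J. Stat.* **53**, 331–351.

Chacón, J. E. & Duong, T. (2013). Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting. *Electron. J. Stat.* **7**, 499–532.

Chiu, S.-T. (1992). An automatic bandwidth selector for kernel density estimation. *Biometrika* **79**, 771–782.

Chiu, S.-T. (1996). A comparative review of bandwidth selection for kernel density estimation. *Statist. Sinica* **6**, 129–145.

Duong, T. & Hazelton, M. L. (2005a). Convergence rates for unconstrained bandwidth matrix selectors in multivariate kernel density estimation. *J. Multivariate Anal.* **93**, 417–433.

Duong, T. & Hazelton, M. L. (2005b). Cross-validation bandwidth matrices for multivariate kernel density estimation. *Scand. J. Statist.* **32**, 485–506.

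Hall, P., Marron, J. S. & Park, B. U. (1992). Smoothed cross-validation. *Probab. Theory Related Fields* **92**, 1–20.

Jones, M. C., Marron, J. S. & Park, B. U. (1991). A simple root *n* bandwidth selector. *Ann. Statist.* **19**, 1919–1932.

Jones, M. C. & Sheather, S. J. (1991). Using non-stochastic terms to advantage in kernel-based estimation of integrated squared density derivatives. *Statist. Probab. Lett.* **11**, 511–514.

Wu, T.-J. & Tsai, M.-H. (2004). Root *n* bandwidths selectors in multivariate kernel density estimation. *Probab. Theory Related Fields* **129**, 537–558.

## Appendix: proofs of theorems

Throughout, $K$ denotes a positive constant that does not depend on $n$ or the data and may change from line to line. We write $\hat{\mathbf C}=\hat{\mathbf H}_{\rm SCV}/\varepsilon$.

### Proof of theorem 1

The data enter through three numbers:

$$\delta=\int\|\boldsymbol t\|^4|\hat p-p|\,\mathrm d\boldsymbol t,\qquad m=\int\|\boldsymbol t\|^6\hat p\,\mathrm d\boldsymbol t,\qquad\theta=\delta+\varepsilon m.$$

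The first lemma is deterministic.

**Lemma 1**

*Assume* (F), *and fix $R\ge1$ with $\lambda R^2>A(\mathbf C_0)+2$. If $\theta\le R^{-3}$, then $S$ attains its minimum over $\mathcal H$, and every minimizer satisfies $\|\hat{\mathbf C}-\mathbf C_0\|\le R^2\theta/\lambda$.*

*Proof.* Let $\Delta=b-a$. This equals $S-A$ on $\mathcal H$, is defined for all positive semi-definite matrices, and vanishes at $\mathbf 0$. With $x=\frac12\boldsymbol t^{\rm T}\mathbf C\boldsymbol t$, (1) and (3) give

$$\nabla\Delta(\mathbf C)=\int x(\hat p-p)\,\boldsymbol t\boldsymbol t^{\rm T}\mathrm d\boldsymbol t+\frac1{2\varepsilon}\int\{\beta'(\varepsilon x)-2\varepsilon x\}\,\hat p\,\boldsymbol t\boldsymbol t^{\rm T}\mathrm d\boldsymbol t. \tag{5}$$

The first term has norm at most $\frac12\|\mathbf C\|\delta$. By (4), the second has norm at most $\frac38\|\mathbf C\|^2\varepsilon m$. So $\Delta$ is Lipschitz with constant $R^2\theta$ on the convex set of positive semi-definite matrices of norm at most $R$, and $|\Delta|\le R^3\theta\le1$ there. This set contains $\mathbf C_0$, because $\lambda\|\mathbf C_0\|^2\le A(\mathbf C_0)$.

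Suppose that $\|\mathbf C\|\ge R$. Since $\beta$ is increasing and $\hat p\ge0$,

$$S(\mathbf C)\ge b(\mathbf C)\ge b(R\mathbf C/\|\mathbf C\|)\ge\lambda R^2-1>A(\mathbf C_0)+1\ge S(\mathbf C_0).$$

Also $S\ge v\to\infty$ as $|\mathbf C|\to0$. Hence the continuous function $S$ attains its minimum, and every minimizer has norm less than $R$. Finally, (2) and $S(\hat{\mathbf C})\le S(\mathbf C_0)$ give

$$\lambda\|\hat{\mathbf C}-\mathbf C_0\|^2\le A(\hat{\mathbf C})-A(\mathbf C_0)\le\Delta(\mathbf C_0)-\Delta(\hat{\mathbf C})\le R^2\theta\,\|\hat{\mathbf C}-\mathbf C_0\|.\qquad\square$$

**Lemma 2**

*Assume* (F), *and fix $\kappa\ge1$. There are random variables $Y_n\ge0$ with $\mathbb EY_n\le K$ such that, whenever the eigenvalues of $\mathbf G$ lie in $[\gamma^2/\kappa,\kappa\gamma^2]$,*

$$m\le K(1+Y_n),\qquad\delta\le K\gamma^2(1+Y_n).$$

*Proof.* Define the norms $N_k(u)=\{(2\pi)^{-d}\int\|\boldsymbol t\|^{2k}|u|^2\,\mathrm d\boldsymbol t\}^{1/2}$, so that $N_3(\chi)<\infty$ by (F). Let $W=e^{-\gamma^2\|\boldsymbol t\|^2/(2\kappa)}|\chi_n-\chi|$, which does not involve $\mathbf G$. Since $\mathbb E|\chi_n-\chi|^2\le n^{-1}=\gamma^{d+6}$,

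$$\mathbb EN_k(W)^2\le\gamma^{d+6}\int\|\boldsymbol t\|^{2k}e^{-\gamma^2\|\boldsymbol t\|^2/\kappa}\,\mathrm d\boldsymbol t=K\gamma^{6-2k}. \tag{6}$$

Thus $Y_n=\gamma^{-4}N_1(W)^2+N_3(W)^2$ has bounded expectation. The bounds on $\mathbf G$ and the inequality $1-e^{-x}\le x$ give

$$|\hat\chi|\le W+|\chi|,\qquad|\hat\chi-\chi|\le W+\tfrac12\kappa\gamma^2\|\boldsymbol t\|^2|\chi|.$$

Therefore $N_3(\hat\chi)\le K(1+Y_n)^{1/2}$ and $N_1(\hat\chi-\chi)\le K\gamma^2(1+Y_n)^{1/2}$. The first of these bounds $m=N_3(\hat\chi)^2$. For $\delta$, use $\big||\hat\chi|^2-|\chi|^2\big|\le|\hat\chi-\chi|(|\hat\chi|+|\chi|)$ and split the weight $\|\boldsymbol t\|^4$ as $\|\boldsymbol t\|\cdot\|\boldsymbol t\|^3$. By the Cauchy–Schwarz inequality,

$$\delta\le N_1(\hat\chi-\chi)\{N_3(\hat\chi)+N_3(\chi)\}\le K\gamma^2(1+Y_n).\qquad\square$$

By (G), the eigenvalue condition of lemma 2 holds for large $n$ with probability as close to one as we please, provided that $\kappa$ is large. As $\varepsilon\le\gamma^2$, Markov's inequality gives $\theta=O_p(\gamma^2)$. Lemma 1 then applies with probability tending to one and gives $\|\hat{\mathbf C}-\mathbf C_0\|=O_p(\gamma^2)$. Multiplying by $\varepsilon$ proves theorem 1.

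### Proof of corollary 1

We check (F) and (G). On any unit ball, (S1) implies that $f$ differs from its Taylor polynomial of degree seven at the centre by a uniformly bounded amount. Since $\int f=1$, these polynomials are uniformly bounded in $L_1$ of the ball, and so their coefficients are bounded. Thus all derivatives $f^{(\boldsymbol r)}$ of order $|\boldsymbol r|\le8$ are bounded. For $s>0$, Fourier inversion and integration by parts give

$$\int(\mathrm i\boldsymbol t)^{\boldsymbol r}e^{-s\|\boldsymbol t\|^2/2}p(\boldsymbol t)\,\mathrm d\boldsymbol t=\mathbb E\phi_{s\mathbf I}^{(\boldsymbol r)}(\boldsymbol X_1-\boldsymbol X_2)=\int f\,(\phi_{s\mathbf I}*f^{(\boldsymbol r)}). \tag{7}$$

The right-hand side is at most $\sup|f^{(\boldsymbol r)}|$ in absolute value. Taking $\boldsymbol t^{\boldsymbol r}=t_j^8$ for each $j$ and letting $s\downarrow0$, monotone convergence shows that

$$\int\|\boldsymbol t\|^8p(\boldsymbol t)\,\mathrm d\boldsymbol t<\infty. \tag{8}$$

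As $p$ is bounded, (F) follows.

Letting $s\downarrow0$ in (7) with $|\boldsymbol r|=6$ gives $\boldsymbol\Theta_6=-\int\|\boldsymbol t\|^4\boldsymbol t\boldsymbol t^{\rm T}p\,\mathrm d\boldsymbol t$, which is negative-definite. So $\boldsymbol\Theta_6\mathbf C_0$ has non-zero trace, as does $2\mathbf C_0+(\operatorname{tr}\mathbf C_0)\mathbf I$. The vector $\mathbf D_d^{\rm T}\operatorname{vec}\mathbf U$ contains the diagonal entries of $\mathbf U$, so $\boldsymbol C_{\mu_1}$ and $\boldsymbol C_{\mu_2}$ are non-zero. Hence $g_1/\gamma$ is a positive constant, and (G) holds for both $g_1^2\mathbf I$ and $\hat g_1^2\mathbf I$. This proves the corollary.

### Proof of theorem 2

The remaining lemmas are not needed for theorem 1 or corollary 1. Lemma 3 controls the selector on the rare event where lemma 1 does not apply.

**Lemma 3**

*Let $\mathbf G=g^2\mathbf I$. For every sample, SCV attains its minimum over $\mathcal H$, and $\|\hat{\mathbf H}_{\rm SCV}\|\le Kn^2g^2$, where $K$ depends only on $d$.*

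*Proof.* Let $T(\mathbf H)=\operatorname{SCV}(\mathbf H)-\int\hat p$ and $y=e^{-\boldsymbol t^{\rm T}\mathbf H\boldsymbol t/2}$. We have $-2y\le(1-y)^2-1\le-y$. Also

$$\int y\hat p\,\mathrm d\boldsymbol t=n^{-2}\sum_{i,j}\phi_{\mathbf H+2\mathbf G}(\boldsymbol X_i-\boldsymbol X_j)$$

lies between $n^{-1}\phi_{\mathbf H+2\mathbf G}(\mathbf 0)$ and $\phi_{\mathbf H+2\mathbf G}(\mathbf 0)$. The last term of SCV equals $n^{-1}\phi_{2\mathbf H}(\mathbf 0)$. Hence

$$T(\mathbf H)\ge-2\phi_{\mathbf H+2\mathbf G}(\mathbf 0),\qquad T(4\mathbf G)\le n^{-1}\{\phi_{8\mathbf G}(\mathbf 0)-\phi_{6\mathbf G}(\mathbf 0)\}=-Kn^{-1}g^{-d}.$$

So $T(\mathbf H)\le T(4\mathbf G)$ forces $|\mathbf H+2\mathbf G|\le Kn^2g^{2d}$. Every eigenvalue of $\mathbf H+2\mathbf G$ is at least $2g^2$, which gives $\|\mathbf H\|\le Kn^2g^2$. The minimum is attained because $T\to\infty$ as $|\mathbf H|\to0$. $\square$

The next lemma uses the familiar moment calculation for kernel estimates of density functionals (see Jones & Sheather, 1991).

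**Lemma 4**

*Assume* (S1), *and let $\mathbf G=g^2\mathbf I$ with $g$ non-random and $g/\gamma\to c\in(0,\infty)$. If random matrices $\tilde{\mathbf C}\in\mathcal H$ tend to $\mathbf C_0$ in probability, then $\gamma^{-2}\nabla\Delta(\tilde{\mathbf C})\to c^2\mathbf M_1+c^{-d-4}\mathbf M_2$ in probability.*

*Proof.* By (4) and (5), $\nabla\Delta(\tilde{\mathbf C})$ differs from $\frac12\int(\boldsymbol t^{\rm T}\mathbf C_0\boldsymbol t)\boldsymbol t\boldsymbol t^{\rm T}(\hat p-p)\,\mathrm d\boldsymbol t$ in norm by at most

$$\tfrac12\|\tilde{\mathbf C}-\mathbf C_0\|\delta+\tfrac38\|\tilde{\mathbf C}\|^2\varepsilon m.$$

This is $o_p(\gamma^2)$, by lemma 2 and because $\varepsilon=o(\gamma^2)$. Each entry of the integral has the form $\int h(\hat p-p)$, where $h$ is a homogeneous quartic polynomial.

Since $\mathbb E|\chi_n|^2=n^{-1}+(1-n^{-1})|\chi|^2$, dominated convergence gives

$$\gamma^{-2}\,\mathbb E\int h(\hat p-p)\to-c^2\int h\|\boldsymbol t\|^2p\,\mathrm d\boldsymbol t+c^{-d-4}(2\pi)^{-d}\int he^{-\|\boldsymbol t\|^2}\mathrm d\boldsymbol t.$$

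This is the corresponding entry of $c^2\mathbf M_1+c^{-d-4}\mathbf M_2$, by the formula for fourth moments of a normal vector.

For the variance, write $\int h\hat p=n^{-2}\sum_{i,j}k(\boldsymbol X_i-\boldsymbol X_j)$, where $k$ is the real, even function with Fourier transform $he^{-g^2\|\boldsymbol t\|^2}$. The diagonal terms are constant, and pairs with no index in common are independent. The density of $\boldsymbol X_1-\boldsymbol X_2$ is bounded by $\int f^2$. Therefore

$$\operatorname{Var}\int h\hat p\le4n^{-1}\sup|k*f|^2+2n^{-2}\int f^2\int k^2.$$

By (8) and the Cauchy–Schwarz inequality, $|k*f|\le\int|h\chi|e^{-g^2\|\boldsymbol t\|^2}\mathrm d\boldsymbol t\le Kg^{-d/2}$. By Plancherel's theorem, $\int k^2\le Kg^{-d-8}$. The variance is thus $O(\gamma^6+\gamma^{d+4})=o(\gamma^4)$. $\square$

*Part* (i). Theorem 1 gives $\hat{\mathbf C}-\mathbf C_0=O_p(\gamma^2)$. Since $\mathcal H$ is open and $A$ is smooth,

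$$\mathbf 0=\nabla S(\hat{\mathbf C})=\mathcal L(\hat{\mathbf C}-\mathbf C_0)+O_p(\gamma^4)+\nabla\Delta(\hat{\mathbf C}).$$

Lemma 4 now gives the stated limit in probability. To obtain it in mean square, it suffices to bound the fourth moment of $\gamma^{-2}\|\hat{\mathbf C}-\mathbf C_0\|$.

The difference $\chi_n(\boldsymbol t)-\chi(\boldsymbol t)$ is a mean of independent centred variables of modulus at most two. By Hoeffding's inequality, $\mathbb E|\chi_n-\chi|^{2j}\le K_jn^{-j}$ for every integer $j\ge1$, uniformly in $\boldsymbol t$. Applying Minkowski's integral inequality in (6) shows that every moment of $Y_n$, and hence of $\theta/\gamma^2$, is bounded in $n$. In particular $\mathbb P(\theta>R^{-3})$ decays faster than any power of $n$. Lemmas 1 and 3 then give

$$\mathbb E\|\hat{\mathbf C}-\mathbf C_0\|^4\le K\,\mathbb E\theta^4+K(1+n^2g^2/\varepsilon)^4\,\mathbb P(\theta>R^{-3})=O(\gamma^8).$$

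*Part* (ii). Put $\boldsymbol u=\operatorname{vech}\mathbf B_1$ and $\boldsymbol w=\operatorname{vech}\mathbf B_2$. If $g/\gamma\to c\in(0,\infty)$, part (i) gives

$$\varepsilon^{-2}\gamma^{-4}Q(g)\to q(c)=\|c^2\boldsymbol u+c^{-d-4}\boldsymbol w\|^2.$$

The function $q$ tends to infinity at $0$ and at $\infty$. With $z=c^{-d-6}$, the equation $q'(c)=0$ reads

$$(d+4)\|\boldsymbol w\|^2z^2+(d+2)(\boldsymbol u^{\rm T}\boldsymbol w)z-2\|\boldsymbol u\|^2=0.$$

Its only positive root is $1/\Gamma(\boldsymbol u,\boldsymbol w)$, so $c_*=g_*/\gamma$ is the unique minimizer of $q$. Any limit point $c\in(0,\infty)$ of $g_0/\gamma$ has $q(c)\le q(c_*)$, and therefore equals $c_*$. It remains to show that $g_0/\gamma$ stays away from $0$ and $\infty$.

Let $\hat{\mathbf C}$ now be the selector computed with pilot $g_0^2\mathbf I$. From $Q(g_0)\le Q(g_*)$ we have $\hat{\mathbf C}-\mathbf C_0=O_p(\gamma^2)$. Write $S_g$ for the criterion with pilot $g^2\mathbf I$. Holding $\hat{\mathbf C}$ fixed, define

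$$\rho(g)=\langle\nabla S_g(\hat{\mathbf C}),\hat{\mathbf C}\rangle.$$

Then $\rho(g_0)=0$. Moreover $\rho$ is non-increasing, by (3), because $\beta'\ge0$ and $\hat p$ is pointwise non-increasing in $g$. For each fixed $c$, lemma 4 gives

$$\gamma^{-2}\rho(c\gamma)=\gamma^{-2}\langle\nabla A(\hat{\mathbf C}),\hat{\mathbf C}\rangle+c^2\langle\mathbf M_1,\mathbf C_0\rangle+c^{-d-4}\langle\mathbf M_2,\mathbf C_0\rangle+o_p(1).$$

The first term on the right is $O_p(1)$ and does not involve $c$. The sum of the next two tends to $+\infty$ as $c\to0$ and to $-\infty$ as $c\to\infty$. So there are constants $0<c'<c''<\infty$ such that, for all large $n$, the event $\rho(c'\gamma)>0>\rho(c''\gamma)$ has positive probability. As $g_0$ is non-random, monotonicity forces $c'\gamma<g_0<c''\gamma$. This proves theorem 2.
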